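# Finding Single-Source Optimal Refueling Policies in Planar Networks in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether optimal refueling policies can be found without examining all pairs of vertices. The obstacle is the transition from a full tank to an empty one, whose cost depends on three vertices. Structural properties of these transitions lead to exact deterministic single-source algorithms that take $\tilde O(n^{35/18})$ time in directed planar networks and $\tilde O(n^{3/2})$ time in networks of bounded treewidth, for arbitrary nonnegative lengths and prices and any tank capacity. A limit of $k$ stops multiplies these bounds by $k$. Under the combinatorial Boolean matrix multiplication conjecture, no combinatorial algorithm improves the exponent $3/2$, even for one pair of vertices in a series-parallel network.

## 1 Introduction

In the optimal refueling problem, also called the gas station problem, a vehicle with a bounded tank chooses both a route and its fuel purchases so as to reach its destination at minimum cost. Lin et al. [11] solve the problem on a fixed path in linear time. For a network of $n$ vertices with known distances, Khuller et al. [8] find an optimal policy with at most $k$ stops in $O(kn^2\log n)$ time. Without a stop limit, Dijkstra's algorithm on their $O(n^2)$ pairs of a vertex and a fuel level takes $O(n^2\log n)$ time. Papadopoulos and Christofides [12] improve the $k$-stop bound to $O(kn^2+n^2\log n)$ and suggest studying special classes of networks. Lin [10] reduces the problem to shortest paths among the $2n$ states in which the tank is empty or full, and solves the all-pairs problem in $O(n^3)$ time. Dorfman et al. [5] give such a reduction for electric cars and obtain $n^3/2^{\Omega(\sqrt{\log n})}$ time for all pairs when consumption is nonnegative. All these algorithms for networks take at least quadratic time. We know of no exact subquadratic algorithm for planar networks, or even for series-parallel ones.

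Three of the four types of transitions in Lin's reduction depend on a single distance, and separators handle them well. In the fourth, the vehicle leaves $u$ full, makes a partial purchase at a *medium vertex* $v$, and reaches $w$ empty. The cost multiplies the price at $v$ by a sum involving two distances. Two planar separators of size $\sqrt n$ offer $n$ pairs of crossing points, which is no better than trying every $v$. Do medium vertices force quadratic time in planar networks?

In this paper, we show that they do not. We first prove that all transitions through a fixed pair of crossing points have a representation of near-linear size. We then prove that short paths in different Voronoi cells of a planar network cannot interleave too often. These properties give deterministic algorithms that find optimal policies from one source to all vertices (i) in $\tilde O(n^{35/18})$ time in directed planar networks and (ii) in $\tilde O(n^{3/2})$ time in networks of bounded treewidth, with an extra factor $k$ under a $k$-stop limit. Finally, (iii) we use a medium vertex to encode triangle detection in an acyclic series-parallel network. The exponent in (ii) is therefore conditionally optimal for combinatorial algorithms. For planar networks, the gap between $3/2$ and $35/18$ remains open.

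## 2 The Single-Source Refueling Policy Problems

Arithmetic operations and comparisons on real numbers take unit time, and $\tilde O$ hides factors polylogarithmic in $n$. Planarity, treewidth, degree, and connectedness of vertex sets refer to the underlying undirected graph. All networks considered have $O(n)$ arcs.

**Definition 1. (Instances, policies, and problems).** An instance consists of a directed graph $G=(V,A)$ on $n$ vertices, fuel limits $L<U$, arc lengths $X:A\to\mathbb R_{\ge0}$ measuring fuel consumption, and prices $P:V\to\mathbb R_{\ge0}\cup\{\infty\}$. We shift the fuel levels so that $L=0$. A *station* is a vertex of finite price, and $\hat X(u,v)$ is the distance from $u$ to $v$.

A *policy* is a walk together with purchases at stations that keep the fuel level in $[0,U]$. A *stop* is a visit with a positive purchase. The *single-source problem* asks, for every $t$, for a cheapest policy that starts at a given vertex $s$ with an empty tank and reaches $t$. The *$k$-stop-bounded* problem allows at most $k$ stops. The output consists of the optimal costs and predecessor pointers from which the stops and their departure levels can be read.

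**Remark:** We may let the vehicle discard fuel. A vehicle that keeps the fuel, and buys only when it is below the prescribed departure level, pays no more and stops no more often. Arcs longer than $U$ are unusable and may be added freely. By keeping the component of $s$ and adding missing reverse arcs of length $U+1$, we assume that all distances are finite. Other initial and final levels are handled by the pendant vertices of [10], which preserve planarity and bounded treewidth.

**Definition 2. (States and transitions).** The *states* are the pairs $(v,L)$ and $(v,U)$. A state $(v,L)$ is *initial* if $\hat X(s,v)=0$. The *transitions* are as follows, where $v$ is a station.

- An $[L,U]$ transition leads from $(v,L)$ to $(v,U)$ at cost $P(v)U$.
- If $\hat X(v,w)\le U$, an $[L,L]$ transition leads from $(v,L)$ to $(w,L)$ at cost $P(v)\hat X(v,w)$.
- If $\hat X(u,v)\le U$, a $[U,U]$ transition leads from $(u,U)$ to $(v,U)$ at cost $P(v)\hat X(u,v)$.
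- If $\hat X(u,w)\le U$, a *free* transition leads from $(u,U)$ to $(w,L)$ at cost $0$.
- If $\hat X(u,v)\le U$, $\hat X(v,w)\le U$, and $\hat X(u,w)>U$, the $[U,L]$ transition $(u,v,w)$ leads from $(u,U)$ to $(w,L)$ at cost
$$TC(u,v,w)=P(v)\bigl(\hat X(u,v)+\hat X(v,w)-U\bigr).$$

The next lemma is the reduction of [10]; see also [5,8]. We include a proof that allows ties and zero lengths.

**Lemma 1. (Reduction to transition sequences).** The minimum cost of reaching $t$ with at most $k$ stops equals the minimum cost of a sequence of at most $k$ transitions from an initial state to $(t,L)$.

*Proof.* Every transition can be driven with at most one stop. Conversely, take an optimal policy with the fewest stops $v_1,\dots,v_m$, and put $v_{m+1}=t$. The state $(v_1,L)$ is initial, which settles the case $m=0$. We may assume that the leg from $v_i$ to $v_{i+1}$ has length $x_i=\hat X(v_i,v_{i+1})$.

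The departure levels $q_i$ solve a linear program whose constraints are $x_i\le q_i\le U$ and nonnegativity of the purchases. By minimality of $m$, no optimal solution has a zero purchase. We can therefore lower $q_m$ to $x_m$. An extreme optimal solution with $q_m=x_m$ then has $q_i\in\{x_i,U\}$ for all $i$.

Assign to leg $i$ the state $(v_{i+1},L)$ if $q_i=x_i$, and the state $(v_i,U)$ otherwise. Starting from $(v_1,L)$, successive states are joined by a transition costing at most the corresponding purchase. ∎

## 3 Combinatorial Properties of Transitions

In this section, we develop compact representations of large sets of transitions and prove an incidence bound for planar networks. The next section turns them into algorithms.

**Definition 3. (Blocks and covers).** A *block* consists of all arcs from an ordered set of nodes, its rows, to another, its columns. The arc costs $c$ are nonnegative, can be evaluated in $\tilde O(1)$ time, and satisfy the Monge inequality
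$$c(a,b)+c(a',b')\le c(a,b')+c(a',b)\qquad(a<a',\ b<b').$$
Its *size* is the number of rows plus the number of columns.

A *cover* is a family of blocks on states and auxiliary nodes, with no arc between two auxiliary nodes. Its size is the total size of its blocks. A *link* is an arc between two states, or a two-arc path between two states through an auxiliary node. We require that every link can be driven with at most one stop, for no more than its cost. A transition is *covered* if some link has the same ends and no larger cost.

A union of covers with disjoint auxiliary nodes is again a cover.

**Lemma 2. (Affine costs on intervals).** Suppose a list has $m$ nodes, each carrying a number $x$. Each of $m'$ further nodes specifies an interval and an affine function of $x$ that is nonnegative on it. This node is joined to the list nodes in its interval, at the costs given by its function. If all these arcs enter the list, or all leave it, they can be partitioned in $\tilde O(m+m')$ time into blocks of total size $\tilde O(m+m')$.

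*Proof.* Build a balanced binary tree on the sorted list, and split each interval into $O(\log m)$ maximal subtrees. Each subtree forms a block with the further nodes that use it. Order the numbers increasingly and the slopes decreasingly. The Monge inequality becomes $(x-x')(\sigma-\sigma')\le0$ for numbers $x\le x'$ and slopes $\sigma\ge\sigma'$. ∎

**Definition 4. (Divisions).** A *division* consists of a set $Z\subseteq V$ of *portals*, a partition of $V$ into *clusters*, and a set $\partial C\subseteq Z$ for each cluster $C$. Every path between $C$ and $V\setminus C$, in either direction, must meet $\partial C$. Each portal $z$ is a cluster by itself, with $\partial\{z\}=\{z\}$. We write $C(v)$ for the cluster of $v$ and $\partial v$ for $\partial C(v)$.

**Lemma 3. (Transitions determined by a pair).** Suppose a division has $|C|\le r$ and $|\partial C|\le b$ for all clusters, where $b\ge1$. Let $\Pi\subseteq V\times V$. In time $\tilde O(n|Z|+nrb+|\Pi|b)$ we can build a cover, of at most this size, that covers

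- every transition not of type $[U,L]$, and
- every $[U,L]$ transition $(u,v,w)$ with $(u,v)\in\Pi$ or $(v,w)\in\Pi$.

*Proof.* Compute the distances to and from all portals, and all distances in the subgraph induced by each cluster. Any distance $\hat X(u,v)$ can then be found in $O(b)$ time.

The *entry lengths* from $u$ to $v$ are the numbers $\hat X(u,p)+\hat X(p,v)$ for $p\in\partial v$, together with $\hat X(u,v)$ if $u\in C(v)$. Define the *exit lengths* from $v$ to $w$ symmetrically, also using $\partial v$. These are lengths of walks, and the true distance is among them.

For each station $v$, create auxiliary nodes $\langle v,q\rangle$ for the following levels, whenever they lie in $[0,U]$:
$$0,\qquad U,\qquad U-\hat X(u,v)\ \text{ for }(u,v)\in\Pi,\qquad \hat X(v,w)\ \text{ for }(v,w)\in\Pi.$$
Such a node represents the moment during a stop at $v$ when the tank holds $q$. Add these arcs:

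- $(u,U)\to\langle v,q\rangle$ at cost $P(v)(x+q-U)$, for each entry length $x\in[U-q,U]$ from $u$ to $v$;
- $\langle v,q\rangle\to(w,L)$ at cost $P(v)(y-q)$, for each exit length $y\in[q,U]$ from $v$ to $w$;
- $(u,U)\to(w,L)$ at cost $0$, for each entry length from $u$ to $w$ that is at most $U$;
- $(v,L)\to\langle v,0\rangle$ and $\langle v,U\rangle\to(v,U)$ at cost $0$, and the $[L,U]$ transitions.

A link through $\langle v,q\rangle$ buys fuel only during one visit to $v$, so every link can be driven as required. The levels $0$ and $U$ cover the $[L,L]$ and $[U,U]$ transitions. A transition $(u,v,w)$ is covered by any level in $[U-\hat X(u,v),\hat X(v,w)]$, and either stated condition on $\Pi$ supplies one.

For each of the first three kinds of arcs, apply Lemma 2 to a list of $n$ states per portal and a list of at most $r$ states per vertex. Each of the $O(n+|\Pi|)$ further nodes uses at most $b+1$ lists. The remaining $O(n)$ arcs are blocks by themselves. ∎

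**Definition 5. (Passing through a pair).** A $[U,L]$ transition $(u,v,w)$ *passes through* $(p,z)$ if $\hat X(u,v)=\hat X(u,p)+\hat X(p,v)$ and $\hat X(v,w)=\hat X(v,z)+\hat X(z,w)$.

**Lemma 4. (Transitions through a fixed pair).** For any vertices $p,z$, we can build in $\tilde O(n)$ time a cover of size $\tilde O(n)$ that covers all $[U,L]$ transitions passing through $(p,z)$.

*Proof.* Compute the distances to and from $p$ and $z$. For vertices $u,w$ and stations $v$, put
$$\alpha_u=U-\hat X(u,p),\qquad \beta_w=\hat X(p,z)+\hat X(z,w),$$
$$\delta_v=\hat X(p,v)+\hat X(v,z)-\hat X(p,z)\ge0,\qquad I_v=[\hat X(p,v),\ U+\hat X(p,z)-\hat X(v,z)].$$
Call a triple $(u,v,w)$ *valid* if $\alpha_u\le\beta_w$ and both numbers lie in $I_v$. For a valid triple, the walks $u\to p\to v$ and $v\to z\to w$ each have length at most $U$. Leaving $u$ full, the vehicle reaches $w$ empty by buying $\beta_w-\alpha_u+\delta_v\ge0$ units at $v$.

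Every transition passing through $(p,z)$ is valid, because $\hat X(u,w)>U$ implies $\alpha_u<\beta_w$. Its cost is $P(v)(\beta_w-\alpha_u+\delta_v)$. Every link built below corresponds to a valid triple and has this cost.

Build a balanced binary tree on the distinct numbers among the $\alpha_u$ and $\beta_w$. Split the leaves lying in $I_v$ into $O(\log n)$ maximal subtrees, called the *parts* of $v$. There are two cases.

(i) *The numbers $\alpha_u<\beta_w$ lie in different parts of $v$.* For each part of $v$, create an auxiliary node, and let $\theta$ be the largest number in the part. The node has

- an arc from every $(u,U)$ with $\alpha_u\in I_v$ and $\alpha_u\le\theta$, at cost $P(v)(\theta-\alpha_u+\delta_v)$, and
- an arc to every $(w,L)$ with $\beta_w\in I_v$ and $\beta_w\ge\theta$, at cost $P(v)(\beta_w-\theta)$.

The node of the part containing $\alpha_u$ covers the transition. There are $O(n\log n)$ auxiliary nodes, so Lemma 2 gives total size $\tilde O(n)$.

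(ii) *The numbers $\alpha_u<\beta_w$ lie in the same part of $v$.* For each subtree $T$ that is a part of some station, compute the lower envelope
$$\varphi_T(x)=\min\{P(v)(x+\delta_v): T\text{ is a part of }v\}.$$
It is concave, is nonnegative for $x\ge0$, and can be evaluated by binary search.

For each internal node of $T$, create one block. Its rows are the $(u,U)$ with $\alpha_u$ below the left child, and its columns are the $(w,L)$ with $\beta_w$ below the right child. Its costs are $\varphi_T(\beta_w-\alpha_u)$. With rows ordered by increasing $\alpha$ and columns by decreasing $\beta$, concavity gives the Monge inequality. The block at the lowest common ancestor of $\alpha_u$ and $\beta_w$ covers the transition. Each state occurs in $O(\log^2 n)$ of these blocks. ∎

The last property is proved by random sampling in the manner of Clarkson and Shor [4].

**Lemma 5. (Incidences along short paths).** In an undirected planar graph, let $R$ be a set of vertices, and let $O_p$, for $p\in R$, be pairwise disjoint vertex sets. Let $\mathcal C$ be a family of pairwise disjoint connected vertex sets, and let $h\ge1$. Call $(p,C)\in R\times\mathcal C$ an *incidence* if $p\notin C$ and some path from $p$ to a neighbor of $C$ lies in $O_p$ and meets at most $h$ members of $\mathcal C$. Then there are at most $4|\mathcal C|+8h|R|$ incidences.

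*Proof.* Let there be $I$ incidences, and fix a path for each. Select each member of $\mathcal C$ independently with probability $q=1/(2h)$. An incidence $(p,C)$ *survives* if $C$ is selected and its path meets no other selected set. This happens with probability at least $q(1-hq)=q/2$.

Extend each surviving path by an edge into $C$, and keep the portion before its first vertex in $C$. This portion contains $p$, lies in $O_p$, and avoids all selected sets. For each $p$, contract the union of its portions to one vertex. Also contract each selected set.

The surviving incidences now form a simple bipartite minor of the planar graph. Such a graph has at most twice as many edges as vertices. Taking expectations gives $Iq/2\le2(|R|+q|\mathcal C|)$. ∎

## 4 Solving the Single-Source Refueling Policy Problems

We first show how to run Dijkstra's algorithm on a cover while a separate data structure supplies the uncovered transitions. Supplying arcs through a closest-pair structure is an idea used by Chan and Efrat [3]. We then treat bounded treewidth and planar networks, and finish with the lower bound.

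We use the following result of Fakcharoenphol and Rao [6], in the form given in [7, Section 3].

**Lemma 6. (Searching a block).** A block of size $m$ supports the following operations:

- activate a row $a$ with an offset $d(a)$;
- report an entry minimizing $d(a)+c(a,b)$ over active rows and undeleted columns;
- delete the column of the reported entry.

Initialization, activations, and deletions take $\tilde O(m)$ time in total, and a report takes $\tilde O(1)$ time. It is required that no row activated after a deletion has an entry, offset included, below the value reported for that deletion.

**Definition 6. (Monitors).** During the search, let $F$ be the set of vertices $u$ whose state $(u,U)$ is settled, and let $d(u)$ be the label of that state. Let $W$ be the set of vertices $w$ whose state $(w,L)$ is unsettled. A *monitor* for a cover is told of every insertion into $F$ and every deletion from $W$. It is queried only when
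$$\hat X(u,w)>U\quad\text{for all }u\in F,\ w\in W.\tag{1}$$
It must return a value $\mu$, possibly $\infty$, such that

- (a) $\mu\le d(u)+TC(u,v,w)$ for every uncovered $[U,L]$ transition with $u\in F$ and $w\in W$, and
- (b) if $\mu<\infty$, it also returns a $[U,L]$ transition $(u,v,w)$ with $u\in F$, $w\in W$, and $d(u)+TC(u,v,w)\le\mu$.

**Theorem 1. (Reduction to a cover and a monitor).** Suppose a given cover of size $M$ covers all transitions except possibly some of type $[U,L]$. Suppose a monitor for it handles $O(n)$ operations in total time $T$. Then Algorithm 1 below solves the single-source problem in $\tilde O(M+T+n)$ time. The $k$-stop-bounded problem can be solved in $\tilde O(k(M+T+n))$ time.

*Proof.* Let $\Gamma$ consist of the arcs of the cover and all transitions. By Lemma 1, and because links can be driven, the optimal cost for $t$ is the distance in $\Gamma$ from the initial states to $(t,L)$.

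Let $\Delta$ be the least distance of an unsettled node. We show by induction that all settled labels are exact and at most $\tau$, and that $\tau\le\Delta$.

A column is deleted only if its node is settled by the end of that iteration. Hence a cover arc of cost $c$ from a settled node $x$ to an unsettled node gives $\kappa\le d(x)+c$. The same holds for a link, since it contains such an arc and settled labels are exact. Free transitions are covered, so $\kappa>\tau$ implies (1). Thus every query to the monitor is legitimate.

Next, $\min(\kappa,\mu)\le\Delta$. This is clear if $\kappa\le\tau$ or $\Delta=\infty$. Otherwise, take a shortest path to a nearest unsettled node, and consider its first unsettled node. If that node is initial, or is entered by a cover arc or a covered transition, then $\kappa\le\Delta$. If it is entered by an uncovered transition, then $\mu\le\Delta$ by (a).

On the other hand, the chosen value is at least the distance of the chosen node $y$, using (b) when the monitor is chosen. An unsettled $y$ therefore receives its exact distance $\Delta$, which completes the induction. All later offsets are at least the present $\Delta$, so Lemma 6 applies. There are $O(M+n)$ iterations, and $F$ and $W$ change at most $2n$ times. This gives the time bound.

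For the $k$-stop problem, let $d_0$ be $0$ on the initial states and $\infty$ elsewhere. Make two copies of each state, and direct all links and transitions from first copies to second copies. In round $i$, run the same search, starting from the first copies with keys $d_{i-1}$. Here $F$ refers to first copies and $W$ to second copies. Let $d_i$ be the minimum of $d_{i-1}$ and the resulting labels of the second copies.

By induction, $d_i$ is attainable with at most $i$ stops, and is at most the cost of any sequence of at most $i$ transitions. Lemma 1 shows that $d_k$ gives the optimal costs. ∎

**Algorithm 1.** Searching a cover with a monitor.

**Input:** an instance, its initial states, a cover, and a monitor.

**Output:** optimal costs and predecessor pointers.

**Steps:**

1. Put the initial states in a priority queue with key $0$. The queue also holds the current minimum entry of each block. Set $\tau=0$.
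2. Let $\kappa$ be the smallest key, or $\infty$ if there is none. If $\kappa\le\tau$, set $\mu=\infty$. Otherwise obtain $\mu$ from the monitor, reusing its last answer if $F$ and $W$ have not changed. Stop if $\kappa=\mu=\infty$.
3. If $\kappa\le\mu$, remove the smallest entry and let $y$ be the node it reaches; for a block entry, delete its column. Otherwise let $y$ be the final state of the monitor's transition. Set $\tau=\max(\tau,\min(\kappa,\mu))$.
4. If $y$ is unsettled, settle it with label $d(y)=\min(\kappa,\mu)$. Record its predecessor and the station used, activate its rows, and inform the monitor if $F$ or $W$ changes.
5. Return to Step 2.

**Corollary 1. (Complexity in networks of bounded treewidth).** In networks of bounded treewidth, the single-source problem can be solved deterministically in $\tilde O(n^{3/2})$ time, and the $k$-stop-bounded problem in $\tilde O(kn^{3/2})$ time.

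*Proof.* Compute a rooted binary tree decomposition of constant width with $O(n)$ nodes [1]. Mark $O(\sqrt n)$ nodes whose removal leaves subtrees of at most $\sqrt n$ nodes, and close the marked set under lowest common ancestors. There remain $O(\sqrt n)$ unmarked subtrees, each adjacent to at most two marked nodes.

The portals are the vertices in marked bags. The other vertices of each unmarked subtree form a cluster $C$, and $\partial C$ is the union of the adjacent marked bags. Thus $|Z|=O(\sqrt n)$, $r=O(\sqrt n)$, and $b=O(1)$.

Apply Lemma 3 with $\Pi$ equal to the $O(n^{3/2})$ pairs that share a cluster. Every remaining transition $(u,v,w)$ passes through a pair in $\partial v\times\partial v$. There are $O(\sqrt n)$ such pairs in total, and we apply Lemma 4 to each. All transitions are now covered, so Theorem 1 applies with a monitor that always returns $\infty$. ∎

A planar division has too many pairs of portals for this argument. We will apply Lemma 4 only to routes from $u$ to $v$ that meet a small hitting set, and use Lemma 5 for the others.

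From now until Theorem 2, $G$ is planar. We assume maximum degree three. To achieve this, replace each vertex of larger degree by a bidirected path of length zero that follows the embedding, keeping the station at one copy.

**Lemma 7. (Planar divisions).** For $1\le b\le\sqrt n$, we can construct in $\tilde O(n)$ time a division with the following properties.

- (i) The clusters other than portals are the components of $G-Z$, and $\partial C$ is the neighborhood of such a cluster $C$. Moreover $|C|=O(b^2)$, $|\partial C|=O(b)$, and $\sum_C|\partial C|\le4|Z|=O(n/b)$.
- (ii) Given keys $\kappa(p)\in[0,\infty]$ on the portals, the values $\min_{p\in Z}(\kappa(p)+\hat X(p,z))$ for all $z\in Z$ can be computed in $\tilde O(n/b)$ time.

*Proof.* Triangulate with edges too long to affect distances. Klein et al. [9] partition the edges in linear time into $O(n/b^2)$ regions. Each region has $O(b^2)$ vertices and $O(b)$ boundary vertices, which lie on $O(1)$ faces. Let $Z$ be the set of boundary vertices. Each component of $G-Z$, together with its neighbors, lies in one region. The degree bound then gives (i).

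Part (ii) is the shortest-path algorithm of Fakcharoenphol and Rao on the dense distance graph of these regions [6,7], with a new source supplying the keys. That algorithm only adds and compares, so the keys may carry infinitesimal terms for breaking ties. ∎

Put $\lambda=n^{1/18}$; we ignore rounding. For $i\in\{1,3,4,8\}$, let *division $i$* be the one given by Lemma 7 with $b=\lambda^i$. We write $Z_i$, $C_i(v)$, and $\partial_i v$ accordingly, so that $|Z_i|=O(\lambda^{18-i})$. We compute the distances to and from all these portals in $\tilde O(\lambda^{35})$ time.

The next lemma combines a hitting set for long paths, as in [13], with additively weighted Voronoi cells, as used for planar distance problems in [2].

**Lemma 8. (Few entry points per cluster).** In $\tilde O(\lambda^{35})$ time we can compute a set $S$ of $\tilde O(\lambda^7)$ vertices and, for every vertex $u$, a list $\Lambda_u$ of pairs $(p,C)$, where $p\in Z_4$ and $C$ is a cluster of division 3. They satisfy the following.

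- (i) For every $v\notin C_4(u)$, there is a vertex $p$ with $\hat X(u,v)=\hat X(u,p)+\hat X(p,v)$ such that $p\in S$ or $(p,C_3(v))\in\Lambda_u$.
- (ii) $\sum_{(p,C)\in\Lambda_u}|\partial C|=O(\lambda^{15})$.

*Proof.* In this proof, portals and clusters belong to division 3 unless indexed otherwise. Put $H=\lambda^8$.

*The hitting set.* For each $p\in Z_4$, compute a shortest-path tree $T_p$ rooted at $p$. The *depth* of a vertex is the number of portals on its tree path. For every portal of depth $H$ that has a descendant of depth $2H$, form the set of the $H$ portals on its tree path.

The subtrees below these portals are disjoint, and each contains at least $H$ portals. Each tree therefore gives at most $|Z_3|/H$ sets, and all the sets together have size $O(\lambda^{29})$.

Greedily choose $S\subseteq Z_3$ meeting every set. Each choice meets at least an $H/|Z_3|$ fraction of the remaining sets, so $|S|=\tilde O(\lambda^7)$. A path from the root of $T_p$ that avoids $S$ has fewer than $2H$ portals. It thus meets at most $2H$ clusters that are not portals.

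*The lists.* Fix $u$, and order $S\cup\partial_4u$ with $S$ first. The *owner* of a vertex $y$ is the earliest $p$ in this set that minimizes $\hat X(u,p)+\hat X(p,y)$. Let $O_p$ be the set of vertices owned by $p$. We use two facts.

- If $p$ owns $y$, then it owns every vertex of a shortest path from $p$ to $y$. A competitor that wins at a vertex of this path would also win at $y$, by the triangle inequality.
- If in addition $p\notin S$, then this path avoids $S$. A vertex of $S$ on the path would do at least as well as $p$ at $y$, and would precede it in the order.

Put $R=\partial_4u\setminus S$. For every $p\in R$, put into $\Lambda_u$ the pair $(p,C_3(p))$ and every pair $(p,C)$ such that $p$ owns a vertex of $\partial C$.

For (i), a shortest path from $u$ to $v$ meets $\partial_4u$. Hence the owner $p$ of $v$ satisfies the stated equality. If $p\notin S$, then either $p\in C_3(v)$, or a shortest path from $p$ to $v$ meets $\partial_3v$ at a vertex owned by $p$. In both cases $(p,C_3(v))\in\Lambda_u$.

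For (ii), the pairs $(p,C_3(p))$ contribute $O(\lambda^7)$. The other pairs in which $C$ is a single portal contribute at most $|Z_3|$. By the two facts, each remaining pair is an incidence in the sense of Lemma 5 with $h=2H$, witnessed by a path in $T_p$.

Let $\mathcal C_j$ be the family of clusters that are not portals and have $|\partial C|\ge j$. Applying Lemma 5 to each $\mathcal C_j$ bounds the remaining contribution by
$$\sum_{j=1}^{O(\lambda^3)}\bigl(4|\mathcal C_j|+16H|R|\bigr)\le4\sum_C|\partial C|+O(\lambda^3\lambda^8\lambda^4)=O(\lambda^{15}).$$

*Computation.* Give each $z\in S$ the key $\hat X(u,z)$, tagged with $z$. For $p\in R$ and $z\in\partial_3p$, offer $z$ the key $\hat X(u,p)+\hat X(p,z)$, tagged with $p$. Keep the smallest offer at each portal, breaking ties by the order of the tags.

Every path from $p$ to a portal meets $\partial_3p$. Hence Lemma 7(ii), with the tags as infinitesimal terms, finds the owners of all portals in $\tilde O(\lambda^{15})$ time. These determine $\Lambda_u$ within the same time. The total over all $u$ is $\tilde O(\lambda^{33})$, and the trees take $\tilde O(\lambda^{32})$ time. ∎

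**Definition 7. (The planar cover).** The *planar cover* is the union of

- the cover of Lemma 3 for division 1, where $\Pi$ consists of all pairs sharing a cluster in at least one of the four divisions, and
- the covers of Lemma 4 for all $(p,z)\in S\times Z_8$.

**Lemma 9. (Properties of the planar cover).** The planar cover has size and construction time $\tilde O(\lambda^{35})$. Every uncovered transition is a $[U,L]$ transition $(u,v,w)$ such that

- (i) it passes through a pair in $\partial_1v\times\partial_1v$, and
- (ii) it passes through a pair $(p,z)$ with $(p,C_3(v))\in\Lambda_u$ and $z\in\partial_3v$.

*Proof.* We have $|\Pi|=O(n\lambda^{16})=O(\lambda^{34})$. Lemma 3 therefore takes $\tilde O(n\lambda^{17}+n\lambda^3+\lambda^{34}\lambda)=\tilde O(\lambda^{35})$ time. Lemma 4 is applied $\tilde O(\lambda^7\lambda^{10})$ times, taking $\tilde O(\lambda^{18})$ time each.

For an uncovered transition, neither $u$ nor $w$ shares a cluster with $v$ in any of the divisions. This gives (i), and shows that a shortest path from $v$ to $w$ meets both $\partial_3v$ and $Z_8$. Take $p$ from Lemma 8(i). If $p$ were in $S$, the transition would pass through a pair in $S\times Z_8$ and would be covered. This gives (ii). ∎

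**Lemma 10. (A monitor for the planar cover).** The planar cover has a monitor that handles $O(n)$ operations in $\tilde O(\lambda^{35})$ total time, including preprocessing.

*Proof.* We use a standard *envelope structure*. It stores $m$ lines, each with at most two numerical attributes. A query gives an abscissa and upper bounds on the attributes, and asks for the lowest line meeting these bounds. A range tree with a lower envelope at each node has construction time $\tilde O(m)$ and query time $\tilde O(1)$. All minima below are stored with their minimizers.

If $W$ is empty, the answer is $\infty$. Otherwise we maintain
$$c_z=\min_{w\in W}\hat X(z,w)\qquad(z\in Z_1\cup Z_3).$$
One sorted list and one advancing pointer per portal suffice, for $\tilde O(\lambda^{35})$ time in total.

A vertex is *recent* when it is inserted into $F$. Whenever $\lambda^2$ recent vertices have accumulated, they all become *old*.

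*Recent vertices.* For every $p\in Z_4$, cluster $C$ of division 3, and $z\in\partial C$, build an envelope structure. For each station $v\in C$, it contains the line
$$x\mapsto P(v)\bigl(x+\hat X(p,v)+\hat X(v,z)-U\bigr),$$
with attributes $\hat X(p,v)$ and $\hat X(v,z)$. This preprocessing takes $\tilde O(|Z_4|\,n\lambda^3)=\tilde O(\lambda^{35})$ time.

At a monitor query, consider every recent $u$, every $(p,C)\in\Lambda_u$, and every $z\in\partial C$. Query the corresponding structure at $x=\hat X(u,p)+c_z$, with attribute bounds $U-\hat X(u,p)$ and $U-c_z$. Adding $d(u)$ to the result gives a candidate value. By Lemma 8(ii), all these candidates are found in $\tilde O(\lambda^2\lambda^{15})=\tilde O(\lambda^{17})$ time.

*Old vertices.* For each station $v$, maintain
$$e(v)=\min\bigl\{d(u)+P(v)\bigl(\hat X(u,p)+\hat X(p,v)\bigr)\bigr\},$$
where the minimum is over old $u$ and $p\in\partial_1v$ with $\hat X(u,p)+\hat X(p,v)\le U$.

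When a batch becomes old, build for each $p\in Z_1$ an envelope structure on the lines $x\mapsto d(u)+\hat X(u,p)x$ of the batch, with attribute $\hat X(u,p)$. Then update each $e(v)$ using $O(\lambda)$ queries at $x=P(v)$. This takes $\tilde O(\lambda^{17}\lambda^2+n\lambda)=\tilde O(\lambda^{19})$ time.

Next, for every cluster $C$ of division 1 and every $z\in\partial C$, rebuild an envelope structure on the lines
$$x\mapsto e(v)+P(v)\bigl(\hat X(v,z)+x-U\bigr)\qquad(v\in C,\ e(v)<\infty),$$
with attribute $\hat X(v,z)$. This also takes $\tilde O(\lambda^{19})$ time. There are at most $\lambda^{16}$ batches, so all the updates take $\tilde O(\lambda^{35})$ time.

At a monitor query, query each of these last structures at $x=c_z$ with bound $U-c_z$. This gives $O(\lambda^{17})$ further candidates.

*The answer.* Return the smallest candidate as $\mu$, or $\infty$ if there is none. Each monitor query takes $\tilde O(\lambda^{17})$ time, so the total is $\tilde O(\lambda^{35})$.

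Every candidate has the form $d(u)+P(v)(x+y-U)$, where $u\in F$ and $x,y\le U$ are the lengths of walks from $u$ to $v$ and from $v$ to some $w\in W$. By (1), $(u,v,w)$ is a $[U,L]$ transition. Its cost is at most $P(v)(x+y-U)$, which proves (b).

For (a), take an uncovered transition $(u,v,w)$ with $u\in F$ and $w\in W$. Choose $(p,z)$ from Lemma 9(i) if $u$ is old, and from Lemma 9(ii) if $u$ is recent. In either case,
$$\hat X(u,p)+\hat X(p,v)=\hat X(u,v)\le U,\qquad \hat X(v,z)+c_z\le\hat X(v,w)\le U.$$
If $u$ is old, this also gives $e(v)\le d(u)+P(v)\hat X(u,v)$. Thus the line of $v$ meets the bounds in the corresponding query, and the resulting candidate is at most $d(u)+TC(u,v,w)$. ∎

**Theorem 2. (Complexity in planar networks).** In directed planar networks with nonnegative lengths and prices, the single-source problem can be solved deterministically in $\tilde O(n^{35/18})$ time, and the $k$-stop-bounded problem in $\tilde O(kn^{35/18})$ time.

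*Proof.* Apply Theorem 1 to the cover of Lemma 9 and the monitor of Lemma 10, with $\lambda^{35}=n^{35/18}$. ∎

We finally show that medium vertices do cause some difficulty, even in networks that are both planar and of treewidth two.

**Theorem 3. (Reduction from triangle detection).** Given a simple graph on $N$ vertices with at least one edge, we can construct in $O(N^2)$ time an acyclic series-parallel network, vertices $s,t$, and a threshold. The network has $O(N^2)$ vertices and polynomially bounded integer data. The optimal cost from $s$ to $t$ is at most the threshold if and only if the graph has a triangle.

*Proof.* Number the vertices $1,\dots,N$. Put
$$K=32N^3,\qquad U=K(N+1),\qquad f_j=8Nj-3j^2,\qquad g_j=2j(4N-j)^2.$$
For $1\le j\le N$, both $f_j$ and $g_j$ lie strictly between $0$ and $K$. Expanding both sides verifies the identity
$$(4N-j')(j'^2+f_j)-g_j=(j'-j)^2(4N-j'-2j).\tag{2}$$

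Create vertices $s,o,t$, and a vertex $h_l$ for each nonisolated vertex $l$ of the graph. For all ordered pairs of adjacent vertices $(i,j)$, $(j,l)$, and $(l,i)$, respectively, add the following paths, with lengths shown above the arcs:
$$s\xrightarrow{U}a_{ij}\xrightarrow{U}u_{ij}\xrightarrow{U-Ki+f_j}o,\qquad o\xrightarrow{0}v_{jl}\xrightarrow{j^2}h_l,\qquad h_l\xrightarrow{Ki}w_{li}\xrightarrow{U}b_{li}\xrightarrow{U}t.$$
This network is acyclic and series-parallel. Fuel is free at $s$, at each $u_{ij}$, and at each $w_{li}$. The other stations have prices
$$P(a_{ij})=K(i+1)-g_j,\qquad P(v_{jl})=U(4N-j),\qquad P(b_{li})=K(N-i).$$

A path from $s$ to $t$ passes through some $u_{ij}$, $v_{j'l}$, and $w_{li'}$. The vehicle must buy $U$ units at each of $a_{ij}$ and $b_{li'}$. It is optimal to fill up at $u_{ij}$ and so reach $o$ with $Ki-f_j$ units. It must leave $v_{j'l}$ with at least $j'^2+Ki'\le U$ units. The optimal cost on this path is therefore $U(K(N+1)+E)$, where
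$$E=K(i-i')-g_j+(4N-j')\max\{0,\ K(i'-i)+j'^2+f_j\}.$$

- If $i'<i$, then $E\ge K-g_j>0$.
- If $i'>i$, then $E\ge(3N-1)K(i'-i)-g_j>0$.
- If $i'=i$, then (2) gives $E\ge0$, with equality exactly when $j'=j$.

The threshold $UK(N+1)$ is thus met exactly when $ij$, $jl$, and $li$ are all edges for some $i,j,l$. ∎

**Corollary 2. (Conditional optimality for bounded treewidth).** For $0<\varepsilon\le1/2$, an $O(n^{3/2-\varepsilon})$-time algorithm for a single pair in acyclic series-parallel networks gives an $O(N^{3-2\varepsilon})$-time algorithm for triangle detection. Hence no such combinatorial algorithm exists, unless Boolean matrices can be multiplied combinatorially in $O(N^{3-\varepsilon'})$ time for some $\varepsilon'>0$.

*Proof.* Apply Theorem 3 with $n=O(N^2)$. Vassilevska Williams and Williams [14] show that a truly subcubic combinatorial algorithm for triangle detection gives one for Boolean matrix multiplication. ∎

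**Remark:** As usual, "combinatorial" informally excludes fast matrix multiplication. Our algorithms are combinatorial in this sense. Corollary 2 does not rule out an algebraic improvement of the exponent $3/2$.
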